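\documentclass[aip,amsmath,amssymb,preprint]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\saw}{saw}
\begin{document}

\title{Reversing and rescaling weak coupling between limit cycle oscillators by model-free delayed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Delayed feedback rescales the coupling strength in the phase model of weakly coupled oscillators. Novi\v{c}enko and Ratas made the rescaling factor negative with an unstable controller, which must be tuned to the oscillator, needs two integrals to be non-zero, and works locally. We construct a single-input single-output delayed feedback controller that needs no model. Its only parameters are the desired real factor, an integer $\ell$, and a delay time that matches the period to the order of the coupling constant $\varepsilon$. It applies to every smooth oscillator with an exponentially stable limit cycle, provided that the output varies along the cycle and the input has a non-zero phase response. Both conditions are necessary for weak non-invasive control. For large $\ell$ and $\varepsilon\le\ell^{-16}$, we prove that the network follows the rescaled phase model over times of order $1/\varepsilon$, starting from any prescribed compact part of the basins of attraction, with an error that tends to zero as $\ell$ grows. With a common adaptive delay and sufficiently weak coupling, a phase-locked orbit that the rescaling makes linearly stable is stabilized by a force that tends exactly to zero. For a class of time-invariant controllers containing the earlier one, we find the exact condition for sign reversal and show that no member of the class works for both polarities of the input.
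\end{abstract}

\maketitle

\begin{quotation}
Two rhythms that interact weakly tend to settle into a fixed relation, such as beating together or in turns. A small feedback force can make each rhythm respond to its partner in the opposite way, so that the avoided relation becomes the preferred one. The known way to do this requires a controller adjusted to the oscillator, and reversing the polarity of the actuator defeats it. Here we describe a feedback rule that needs no such adjustment. It lets the oscillator run freely and records how far its neighbors push it. It then applies a few test pulses and plays the measured responses back as a new pulse. This signal has passed through the oscillator twice, so the unknown sensitivity enters squared and its sign no longer matters. A running balance of the phase shift still to be delivered removes the dependence on its size as well.
\end{quotation}

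\section{\label{sec:intro}Introduction}

Phase reduction describes a network of weakly coupled limit cycle oscillators by one equation per unit~\cite{kuramoto,hi}. Suppose that a unit is driven by delayed feedback control (DFC)~\cite{pyr92} with a delay equal to its period. Its phase response curve (PRC) then keeps its shape and is multiplied by a factor $\alpha$~\cite{np12}. This rescales the coupling felt by the unit and can be used to create or destroy synchrony~\cite{n15,nr18}. For conventional DFC, the odd-number limitation~\cite{ha12} excludes $\alpha<0$.

Novi\v{c}enko and Ratas~\cite{nr} obtained $\alpha<0$ by using Pyragas' idea of an unstable controller~\cite{pyr01}. Their main result is that a weakly unstable controller, with a gain slightly above a threshold, leaves the limit cycle stable and reverses the coupling, provided that two integrals $I_1$ and $I_2$ are non-zero. We know of no stronger result on this problem. It leaves four gaps. The integrals can vanish, a difficulty that they repair in one example by transforming the output. The parameters of the controller, including the sign of the gain, depend on the waveform and the PRC. The stability is local, and outside the basin the controller variable can grow without bound. Finally, for two oscillators held at an unstable phase difference, the force is shown to vanish only to first order in the coupling, and the adaptation of the delay is demonstrated numerically.

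The aim of this paper is to close these gaps. The main result, Theorem~\ref{th:main}, shows that one explicit family of controllers realizes any prescribed real factor in the limit of weak coupling. It covers every oscillator with an exponentially stable cycle whose output sees the phase and whose input moves it, and it holds on arbitrary compact parts of the basins. These two conditions are necessary for weak non-invasive control (Proposition~\ref{pr:nec}). Theorem~\ref{th:lock} proves exactly non-invasive stabilization, including convergence of the delay, for phase-locked states of any number of units that the rescaling makes linearly stable. Theorem~\ref{th:ti} settles the problem within a time-invariant class that contains the controller of Ref.~\cite{nr}, and shows that the main result is out of reach of that class.

The design uses several known ideas. Alternating measurement and action is the act-and-wait principle~\cite{insperger}, which has been applied to synchrony~\cite{rp14} and to the odd-number limitation~\cite{pp16}. Periodic controllers can cope with an uncertain gain~\cite{kpt}. The closest antecedent of the probing step is Miller's linear periodic adaptive controller~\cite{miller}, and feeding a measured response back into the plant also underlies iterative feedback tuning~\cite{ift}. For oscillators, adaptive model-free schemes have been proposed to suppress or enhance collective synchrony~\cite{montaseri,rosenblum}, but they do not prescribe the coupling strength. Sieber~\cite{sieber} proved generic stabilizability of periodic orbits by extended DFC, using the full state and gains computed from a model.

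The paper is arranged as follows. Section~\ref{sec:prob} formulates the problem and treats time-invariant controllers. Section~\ref{sec:one} defines the new controller, Eqs.~(\ref{eq:ctrl}), states the main theorem, and analyzes a single oscillator. Section~\ref{sec:net} completes the proof for networks and discusses necessity and limitations. Section~\ref{sec:lock} deals with non-invasive stabilization, and Sec.~\ref{sec:conc} concludes.

\section{\label{sec:prob}Problem formulation}

\subsection{Network of single-input single-output oscillators}

We consider $N$ oscillators with scalar inputs $r_i$ and scalar outputs $s_i$,
\begin{equation}
\dot{\mathbf x}_i=\mathbf f_i(\mathbf x_i,r_i)+\varepsilon\mathbf G_i(\mathbf x_1,\dots,\mathbf x_N),\qquad s_i=g_i(\mathbf x_i).
\label{eq:net}
\end{equation}
All functions are $C^\infty$, and the units may have different dimensions. Each system $\dot{\mathbf x}=\mathbf f_i(\mathbf x,0)$ has an exponentially stable limit cycle $\bm\xi_i(t)$. The cycles have a common period, which is our unit of time. Differences of order $\varepsilon$ between the natural frequencies are represented by terms of $\mathbf G_i$ that depend only on $\mathbf x_i$.

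On the basin of the cycle there is a smooth asymptotic phase $\Theta_i$ with values in $\mathbb R/\mathbb Z$, such that $\nabla\Theta_i\cdot\mathbf f_i(\mathbf x,0)=1$ and $\Theta_i(\bm\xi_i(t))=t$~\cite{guck}. The PRC is $\mathbf v_i(t)=\nabla\Theta_i(\bm\xi_i(t))$. We write
\begin{equation}
\mathbf p_i(t)=\partial_r\mathbf f_i(\bm\xi_i(t),0),\qquad P_i(t)=\mathbf v_i^T(t)\mathbf p_i(t),\qquad \sigma_i(t)=g_i(\bm\xi_i(t)).
\end{equation}
Thus $P_i$ is the phase response to the input and $\sigma_i$ is the output waveform. The index $i$ is dropped when only one unit is discussed.

\subsection{Phase model with rescaled coupling}

Along a solution, define the phase in the rotating frame (lifted to $\mathbb R$) and the deviation from the cycle by
\begin{equation}
\psi_i=\Theta_i(\mathbf x_i)-t,\qquad \mathbf n_i=\mathbf x_i-\bm\xi_i(\Theta_i(\mathbf x_i)).
\end{equation}
The control-free phase model is $\dot\psi_i=\varepsilon h_i(\psi)$, where
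\begin{equation}
h_i(\psi)=\int_0^1\mathbf v_i^T(t+\psi_i)\,\mathbf G_i\bigl(\bm\xi_1(t+\psi_1),\dots,\bm\xi_N(t+\psi_N)\bigr)\,\dd t .
\end{equation}
This function is unchanged by a common shift of all phases. For delay times $\tau_i=1+\varepsilon d_i$ and factors $\alpha_i$, the rescaled model of Refs.~\cite{n15,nr} is
\begin{equation}
\dot\psi_i=\varepsilon W_i(\psi),\qquad W_i(\psi)=\alpha_i\left[h_i(\psi)+d_i\right]-d_i .
\label{eq:target}
\end{equation}
For example, let $h_i=\omega_i+\sum_jH_{ij}(\psi_j-\psi_i)$ and let $d_i=-\omega_i$, so that the delays match the natural periods. Then $W_i=\omega_i+\alpha_i\sum_jH_{ij}$, and only the coupling is rescaled.

\subsection{Time-invariant delayed feedback}

For one uncoupled oscillator, the controller of Ref.~\cite{nr} is
\begin{equation}
\dot w=\left[\lambda_{\rm l}+\lambda_{\rm n}s(t)\right]w+\kappa\left[s(t-1)-s(t)\right],\qquad r=w,
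\label{eq:nr}
\end{equation}
where we allow either sign of $\kappa$. It belongs to the class
\begin{equation}
\dot{\mathbf w}=\mathbf K_1\mathbf w+\mathbf K_2\left[s(t-1)-s(t)\right],\qquad r=\mathbf K_3^T\mathbf w+K_4\left[s(t-1)-s(t)\right].
\label{eq:ti}
\end{equation}
Here $\mathbf w$ has any finite dimension, and the coefficients are smooth functions of finitely many values $s(t-t_j)$ with $t_j\ge0$. As part of the definition, we require that $\dot{\mathbf w}=\mathbf K_1\mathbf w$, taken along the cycle, has no Floquet multiplier equal to $1$.

We call the orbit $(\bm\xi,0)$ stable if $1$ is a simple multiplier and all other multipliers lie inside the unit circle. The controller \emph{has the factor} $\alpha$ if the orbit is stable and an infinitesimal kick $\mathbf y_0$ of $\mathbf x$ at phase $t_0$ causes the asymptotic phase shift $\alpha\mathbf v^T(t_0)\mathbf y_0$.

\begin{theorem}\label{th:ti}
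Let $\sigma$ be non-constant, with minimal period $1/k$.

(a) Every controller~(\ref{eq:ti}) with a stable orbit has a factor $\alpha=1/(1+X)$. For a given controller and waveform $\sigma$, the number $X$ is a linear functional of $P$.

(b) If all Fourier coefficients of $P$ with index in $k\mathbb Z$ vanish, then always $\alpha=1$. Otherwise, every $\alpha<0$ is the factor of some controller~(\ref{eq:ti}) with a scalar $w$.
\end{theorem}

The proof is in Appendix~\ref{app:ti}. It also shows that the controller~(\ref{eq:nr}) itself attains every $\alpha<0$ when $I_1I_2\ne0$.

The theorem exhibits two obstructions. First, replacing $\mathbf f(\mathbf x,r)$ by $\mathbf f(\mathbf x,-r)$ changes the sign of $X$. Since $\alpha<0$ means $X<-1$, no controller~(\ref{eq:ti}) reverses the coupling for both polarities. Second, consider the Landau-Stuart oscillator with a quadratic sensor,
\begin{equation}
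\dot z=(1+2\pi\mathrm i-|z|^2)z+r,\qquad s=(\operatorname{Re}z)^2 .
\label{eq:ls}
\end{equation}
Here $k=2$ and $P(t)=-\sin(2\pi t)/(2\pi)$, so no controller~(\ref{eq:ti}) has a factor other than $1$.

Our goal is to realize the model~(\ref{eq:target}) without knowing $\mathbf f_i$, $g_i$ or $\mathbf G_i$, under only the following conditions on each controlled unit:

(i) The waveform $\sigma$ is not constant.

(ii) The response $P$ is not identically zero.

\noindent The oscillator~(\ref{eq:ls}) satisfies both.

\section{\label{sec:one}One oscillator under delayed feedback with probing and replay}

The controller has three parameters: the delay time $\tau$, the desired factor $\alpha\in\mathbb R$, and an integer $\ell\ge4$. Put
\begin{equation}
L=2\ell(\ell+2)\le3\ell^2,\qquad \eta=\ell^{-12},
\end{equation}
and let $\sat$ denote clipping to $[-\eta,\eta]$. Let $\saw(u)$ be the $1$-periodic function equal to $u-\frac12$ on $[0,1)$. Let $\chi_1,\chi_2,\dots$ be the orthonormal system $1$, $\sqrt2\cos2\pi u$, $\sqrt2\sin2\pi u$, $\sqrt2\cos4\pi u,\dots$

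The controller works in consecutive \emph{rounds} of duration $L\tau$. A single number $w\in[-\eta,\eta]$ is passed from one round to the next. A round consists of \emph{slots} $a=0,\dots,\ell+1$, each of duration $2\ell\tau$. Let $t_a$ be the midpoint of slot $a$. The input in that slot is zero except for one pulse, $r(t_a+u\tau)=R_a(u)$ with $0\le u<1$. The output is read during the period before the pulse and during the last period of the slot:
\[
s_a^-(u)=s\bigl(t_a+(u-1)\tau\bigr),\qquad s_a^+(u)=s\bigl(t_a+(u-1)\tau+\ell\tau\bigr).
\]
The control law is
\begin{subequations}
\label{eq:ctrl}
\begin{align}
D_a&=\int_0^1\!\!\int_0^1\saw(u-u')\left[s_a^+(u)-s_a^-(u)\right]s_a^-(u')\,\dd u'\dd u,\qquad z_a=D_a-D_0,\\
R_0&=0,\qquad R_a=w\chi_a\quad(1\le a\le\ell),\\
R_{\ell+1}&=\sum_{a=1}^{\ell}\left[\sat(z_a/\ell)-w\right]\chi_a,\\
w^+&=\sat\hat w,\qquad \hat w=w+2(\ell+2)(\alpha-1)D_0-\sum_{a=1}^{\ell+1}z_a .\label{eq:upd}
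\end{align}
\end{subequations}
Here $w^+$ is the value for the next round. Note that $|r|\le3\ell\eta$ at all times. If $w=0$ and the output is $\tau$-periodic, then $r$ stays zero.

The delayed difference $D_a$ detects a change of phase. Slot $0$ measures the drift caused by the coupling. The next $\ell$ slots probe the oscillator, and the last slot undoes the probes and replays the responses. The variable $w$ accumulates the difference between the required and the delivered phase shifts.

\begin{theorem}\label{th:main}
Fix a network~(\ref{eq:net}), real numbers $\alpha_i$, a bound $d_{\max}$, and compact subsets $Q_i$ of the basins of the cycles. Let each unit either satisfy (i) and (ii) and be driven by the controller~(\ref{eq:ctrl}) with parameters $(1+\varepsilon d_i,\alpha_i,\ell)$, or be left free, with $r_i=0$ and $\alpha_i=1$. There are constants $\ell_0$, $C$, $C_*$ and $\rho\in(0,1)$ with the following property.

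Let $\ell\ge\ell_0$, $0<\varepsilon\le\ell^{-16}$, $|d_i|\le d_{\max}$ and $\mathbf x_i(0)\in Q_i$. Let the controllers be switched on at arbitrary times in $[0,L]$, with arbitrary $w_i\in[-\eta,\eta]$. Put $t_*=C_*\ell^3\ln(1/\varepsilon)$. Then the solution exists for all $t\ge0$, and:

(a) for $t\le t_*$, we have $|\psi(t)-\psi(0)|\le C\ell^{-7}$;

(b) for $t\ge t_*$, we have $|r_i(t)|+|\mathbf n_i(t)|\le C\ell^4\varepsilon$;

(c) for all $t''\ge t'\ge t_*$,
\begin{equation}
\left|\psi(t'')-\psi(t')-\varepsilon\int_{t'}^{t''}W(\psi(t))\,\dd t\right|\le C\ell^6\varepsilon+C\left(\ell^3\rho^\ell+\ell^{13}\varepsilon\right)\varepsilon(t''-t').
\label{eq:track}
\end{equation}
\end{theorem}

By (c) and Gronwall's inequality, on any interval of length $\OO(1/\varepsilon)$ after $t_*$, the phases differ from the solution of Eq.~(\ref{eq:target}) with the same initial value by $\OO(\ell^3\rho^\ell+\ell^{13}\varepsilon)$. In particular, take $\ell=\lceil\ln^2\varepsilon\rceil$, a choice that does not involve the oscillators. For every network covered by the theorem, the error is then $\OO(\varepsilon\ln^{26}\varepsilon)$ as $\varepsilon\to0$, and the force after $t_*$ is $\OO(\varepsilon\ln^8\varepsilon)$. By (a), the error also tends to zero on intervals that start at $t=0$.

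The proof has three stages. Section~\ref{ss:resp} computes the response of one oscillator to given pulses. Section~\ref{ss:round} closes the loop for one round. Section~\ref{ss:proof} applies the result to the network. In all three, $c$, $C$ and the constants in $\OO(\cdot)$ are independent of $\ell$, $\varepsilon$ and the phases, and $\rho<1$ is taken close enough to $1$ to serve in every estimate.

\subsection{\label{ss:resp}Response to weak pulses}

Consider one oscillator with an additional perturbation $\mathbf b$,
\begin{equation}
\dot{\mathbf x}=\mathbf f(\mathbf x,r(t))+\mathbf b(t).
\label{eq:one}
\end{equation}
The first lemma is a standard consequence of exponential stability.

\begin{lemma}\label{lem:iss}
Let $\mathbf x(0)$ lie in a fixed compact subset $Q$ of the basin, and let $|r|,|\mathbf b|\le\delta\le c$. Then $\mathbf x(t)$ stays in a fixed compact subset of the basin, and
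\begin{equation}
|\mathbf n(t)|\le C\left(\rho^t|\mathbf n(0)|+\delta\right),\qquad \left|\tfrac{\dd}{\dd t}\Theta(\mathbf x)-1\right|\le C\left(|r|+|\mathbf b|\right).
\end{equation}
\end{lemma}

\begin{proof}
Enlarge $Q$ so that it contains a neighborhood of the cycle. Choose a time after which the unperturbed flow maps $Q$ into its interior and at least halves $|\mathbf n|$. Up to that time the perturbations change the solution by at most $C\delta$, by Gronwall's inequality. Iteration gives the confinement and the first bound. The second follows from $\nabla\Theta\cdot\mathbf f(\mathbf x,0)=1$.
\end{proof}

Now take $\tau=1$ and let a round occupy $[0,L]$. Denote the values of $\Theta$ and of the deviation at its start by $\theta$ and $\mathbf n$, and at its end by $\theta^+$ and $\mathbf n^+$. Suppose that
\begin{equation}
\mathbf b=\mathbf b_0+\mathbf b_1,\qquad \mathbf b_0(t+1)=\mathbf b_0(t),\qquad |\mathbf b_0|\le\nu,\qquad|\mathbf b_1|\le\nu_1\le\nu/L .
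\label{eq:split}
\end{equation}
Define the mean drift, the phase shift due to pulse $a$, and the variance of the waveform:
\[
F=\int_0^1\mathbf v^T(\theta+t)\mathbf b_0(t)\,\dd t,\qquad S_a=\int_0^1P(\theta+u)R_a(u)\,\dd u,\qquad \beta=\int_0^1(\sigma-\bar\sigma)^2\dd t,
\]
where $\bar\sigma$ is the mean of $\sigma$. Condition (i) says that $\beta>0$.

\begin{lemma}\label{lem:resp}
Let the pulses be arbitrary, with $|\mathbf n|,|r|,\nu\le\delta\le c/L$, and put $E_0=\rho^\ell\delta+L^3\delta^2+L\nu_1$. Then
\begin{subequations}
\begin{align}
D_a&=\beta(\ell F+S_a)+\OO(E_0),\label{eq:D}\\
\theta^+&=\theta+L+LF+\textstyle\sum_aS_a+\OO(E_0),\label{eq:th}\\
|\mathbf n^+|&\le C(\nu+E_0).\label{eq:n}
\end{align}
\end{subequations}
For Eq.~(\ref{eq:D}), the bound on $r$ is needed only up to the end of slot $a$.
\end{lemma}

\begin{proof}
In this proof, $\bm\xi$, $\mathbf v$, $\mathbf p$, $P$ and $\sigma$ are evaluated at $\theta$ plus the current time. By Lemma~\ref{lem:iss}, $\mathbf y=\mathbf x-\bm\xi$ is $\OO(L\delta)$. Hence
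\[
\dot{\mathbf y}=\mathbf A\mathbf y+\mathbf pr+\mathbf b_0+\OO(L^2\delta^2+\nu_1),\qquad \mathbf A=\partial_{\mathbf x}\mathbf f(\bm\xi,0).
\]
The evolution matrix of $\dot{\mathbf y}=\mathbf A\mathbf y$ from $t'$ to $t\ge t'$ is $\dot{\bm\xi}(\theta+t)\mathbf v^T(\theta+t')+\bm\Phi_\perp(t,t')$. The second term has norm at most $C\rho^{t-t'}$ and satisfies $\mathbf v^T\bm\Phi_\perp=0$ and $\bm\Phi_\perp\dot{\bm\xi}=0$. The function
\[
\bm\zeta(t)=\dot{\bm\xi}\int_0^t(\mathbf v^T\mathbf b_0-F)\,\dd t'+\int_{-\infty}^t\bm\Phi_\perp(t,t')\mathbf b_0\,\dd t'
\]
is $1$-periodic and $\OO(\nu)$, and $\mathbf v^T\bm\zeta=0$ at integer times. Moreover, $Ft\dot{\bm\xi}+\bm\zeta$ solves $\dot{\mathbf y}=\mathbf A\mathbf y+\mathbf b_0$. Since $\mathbf y(0)=\mathbf n$ and $\mathbf v^T(\theta)\mathbf n=\OO(\delta^2)$, variation of constants gives
\begin{equation}
\mathbf y(t)=Z(t)\dot{\bm\xi}+\bm\zeta(t)+\bm\Phi_\perp(t,0)\left[\mathbf n-\bm\zeta(0)\right]+\int_0^t\bm\Phi_\perp(t,t')\mathbf pr\,\dd t'+\OO(L^3\delta^2+L\nu_1),
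\label{eq:lin}
\end{equation}
where $Z(t)=Ft+\int_0^tPr\,\dd t'$.

Every reading begins at least $\ell-2$ periods after the start of the round and after the end of the preceding pulse. During the readings, the two terms with $\bm\Phi_\perp$ are therefore $\OO(\rho^\ell\delta)$, so that
\[
\mathbf y=Z\dot{\bm\xi}+\bm\zeta+\OO(E_0),\qquad s=\sigma+Z\dot\sigma+\nabla g(\bm\xi)\cdot\bm\zeta+\OO(E_0).
\]
The first formula at $t=L$, with Taylor expansion of $\Theta$ and $\bm\xi$, gives Eqs.~(\ref{eq:th}) and~(\ref{eq:n}). In the second, the periodic terms cancel between the two readings of a slot:
\[
s_a^+-s_a^-=(\ell F+S_a)\dot\sigma+\OO(E_0).
\]
Both $s_a^+-s_a^-$ and $s_a^--\sigma$ are $\OO(L\delta)$, so replacing the last factor in $D_a$ by $\sigma$ costs $\OO(E_0)$. The periodic convolution $\saw*\sigma$ has derivative $\bar\sigma-\sigma$. Integration by parts gives $\int_0^1\dot\sigma\,(\saw*\sigma)\,\dd u=\beta$, which proves Eq.~(\ref{eq:D}).
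\end{proof}

\subsection{\label{ss:round}One round of the closed loop}

We now let the pulses be generated by Eqs.~(\ref{eq:ctrl}). Put
\begin{equation}
m=|w|+|\mathbf n|,\qquad E=\ell\rho^\ell(m+\nu)+\ell^8(m+\nu)^2+L\nu_1,\qquad\gamma=\frac{\beta^2}{4}\int_0^1P^2\dd t .
\label{eq:E}
\end{equation}
Conditions (i) and (ii) together are equivalent to $\gamma>0$.

\begin{lemma}\label{lem:round}
Assume (i), (ii) and Eq.~(\ref{eq:split}). Let $|w|\le\eta$, $|\mathbf n|\le C_0\ell^{-11}$ and $\nu\le C_0\ell^{-16}$ for a fixed $C_0$. For large $\ell$, we have $|r|\le C\ell(m+\nu)$ throughout the round, and
\begin{align}
|\hat w|+|\mathbf n^+|&\le\left(1-\frac\gamma\ell\right)m+C\ell^2\nu,\label{eq:contr}\\
\theta^++\frac{\hat w}\beta&=\theta+\frac w\beta+L+\alpha LF+\OO(\ell E).\label{eq:bal}
\end{align}
\end{lemma}

\begin{proof}
The hypotheses give
\begin{equation}
E\le C\ell^{-3}(m+\nu)+\nu\le C\ell^{-14}.
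\label{eq:Esmall}
\end{equation}
Let $P_a=\int_0^1P(\theta+u)\chi_a(u)\,\dd u$. Before the last slot, $|r|\le\sqrt2|w|$. Lemma~\ref{lem:resp} with $\delta=\sqrt2(m+\nu)$ yields
\[
z_a=\beta wP_a+\OO(E),\qquad 1\le a\le\ell .
\]
Thus $|z_a|\le C\eta$, and the clipping in $R_{\ell+1}$ is inactive for large $\ell$. Also $|z_a|\le C(m+\nu)$, so $|R_{\ell+1}|\le C\ell(m+\nu)$. Lemma~\ref{lem:resp} therefore applies to the whole round with $\delta=C\ell(m+\nu)$, for which $E_0\le CE$.

In the total shift $S=\sum_aS_a$, the probes cancel against the terms $-w\chi_a$ of the last pulse. Since the $P_a$ are bounded,
\[
S=\frac1\ell\sum_{a=1}^\ell z_aP_a=\frac{\beta w}\ell\sum_{a=1}^\ell P_a^2+\OO(E).
\]
Equations~(\ref{eq:upd}) and~(\ref{eq:D}) give
\begin{equation}
\hat w=w+(\alpha-1)\beta LF-\beta S+\OO(\ell E).
\label{eq:what}
\end{equation}
Dividing by $\beta$ and adding Eq.~(\ref{eq:th}) eliminates $S$ and proves Eq.~(\ref{eq:bal}).

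The contribution of a complete cosine and sine pair to $\sum P_a^2$ does not depend on $\theta$. By Parseval's identity, $2\gamma\le\beta^2\sum_{a\le\ell}P_a^2\le4\gamma$ for all $\theta$ once $\ell$ is large. Equations~(\ref{eq:what}) and~(\ref{eq:n}) now give
\[
|\hat w|+|\mathbf n^+|\le(1-2\gamma/\ell)|w|+C\ell^2\nu+C\ell E .
\]
By Eq.~(\ref{eq:Esmall}), $\ell E\le C\ell^{-2}m+C\ell\nu$, and Eq.~(\ref{eq:contr}) follows.
\end{proof}

The unknown functions $P$ and $\sigma$ thus determine how fast $w$ relaxes. They do not enter the factor in Eq.~(\ref{eq:bal}), where the corrected phase $\theta+w/\beta$ drifts at the rate $\alpha F$.

\section{\label{sec:net}Rescaling of the coupling in a network}

\subsection{\label{ss:proof}Proof of Theorem~\ref{th:main}}

\emph{Reduction to one oscillator.} Since $|r_j|\le3\ell^{-11}$, Lemma~\ref{lem:iss} confines the solution to a fixed compact set and gives $|\mathbf n_j|\le C\ell^{-11}$ for $t\ge\ell$. Consider a round of unit $i$ that starts at $t_0\ge\ell$, and let $\theta_j=\psi_j(t_0)+t_0$. In the time $u=(t-t_0)/\tau_i$, this unit obeys Eq.~(\ref{eq:one}) with $\mathbf b=\varepsilon[d_i\mathbf f_i(\mathbf x_i,r_i)+\tau_i\mathbf G_i]$. Take
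\begin{equation}
\mathbf b_0(u)=\varepsilon\left[d_i\dot{\bm\xi}_i(\theta_i+u)+\mathbf G_i\bigl(\bm\xi_1(\theta_1+u),\dots,\bm\xi_N(\theta_N+u)\bigr)\right].
\label{eq:b0}
\end{equation}
Then $F=\varepsilon[h_i(\psi(t_0))+d_i]$. Let $\bar\delta$ be the supremum of $\varepsilon+|r_j|+|\mathbf n_j|$ over this round and over all $j$. By Lemma~\ref{lem:iss}, $|\mathbf x_j-\bm\xi_j(\theta_j+u)|\le CL\bar\delta$. We may therefore take
\begin{equation}
\nu=C\varepsilon,\qquad\nu_1=C\varepsilon L\bar\delta .
\label{eq:nu}
\end{equation}
As $\bar\delta\le C\ell^{-11}$, we have $\nu_1\le\nu/L$ for large $\ell$, and Lemma~\ref{lem:round} applies.

\emph{The transient.} Number these rounds by $k=0,1,\dots$; the first starts at a time $\OO(L)$. Since $|w^+|\le|\hat w|$, Eq.~(\ref{eq:contr}) gives
\[
m_k\le C\ell^{-11}(1-\gamma/\ell)^k+C\ell^3\varepsilon .
\]
Within round $k$, Lemmas~\ref{lem:iss} and~\ref{lem:round} give $|r_i|+|\mathbf n_i|\le C\ell(m_k+\varepsilon)$. After $\OO(\ell\ln(1/\varepsilon))$ rounds, $m_k\le C\ell^3\varepsilon$. This proves (b) for a suitable $C_*$. For a free unit, (b) follows directly from Lemma~\ref{lem:iss}. Next, $|\dot\psi_i|\le C(|r_i|+\varepsilon)$, so
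\[
\int_0^{t_*}|\dot\psi_i|\,\dd t\le C\left(L\ell^{-11}+L\ell^{-9}+\ell^4\varepsilon t_*\right)\le C\ell^{-7}.
\]
Here we used $\varepsilon\ln(1/\varepsilon)\le16\ell^{-16}\ln\ell$. This proves (a).

\emph{The phase model.} For rounds that start after $t_*$, we have $m+\nu\le C\ell^3\varepsilon$. By (b) and Eq.~(\ref{eq:nu}), $\nu_1\le C\ell^6\varepsilon^2$. Hence
\[
E\le C\left(\ell^4\rho^\ell\varepsilon+\ell^{14}\varepsilon^2\right).
\]
Moreover, $|\hat w|\le C\ell^3\varepsilon<\eta$, so $w^+=\hat w$. A round lasts $L+L\varepsilon d_i$ in the original time. By Eq.~(\ref{eq:bal}), the increment of $\psi_i+w_i/\beta_i$ over the round is
\begin{equation}
L\varepsilon\left[W_i(\psi(t_0))+\OO\left(\ell^3\rho^\ell+\ell^{13}\varepsilon\right)\right].
\label{eq:incr}
\end{equation}
For a free unit, Eq.~(\ref{eq:th}) gives the same expression for the increment of $\psi_i$ over an interval of length $L$. During a round, $\psi$ varies by $\OO(\ell^6\varepsilon)$. Within the error in Eq.~(\ref{eq:incr}), we can thus replace $L\varepsilon W_i(\psi(t_0))$ by the integral of $\varepsilon W_i(\psi)$ over the round. Now sum over the complete rounds in $[t',t'']$. The incomplete rounds at the two ends and the terms $w_i/\beta_i$ contribute $\OO(\ell^6\varepsilon)$. This proves (c). \qed

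\subsection{Necessity of the two conditions}

\begin{proposition}\label{pr:nec}
Let unit $i$ start on its limit cycle, and let $\mathbf G_i$ stay bounded along the solution.

(a) Suppose that $\sigma_i$ is constant, and that the controller is non-invasive in the sense that $r_i=0$ as long as $s_i$ has kept this constant value. Then for every coupling $\mathbf G_i=\varphi(\mathbf x_1,\dots,\mathbf x_N)\mathbf f_i(\mathbf x_i,0)$ with scalar $\varphi$, the unit obeys its control-free equation $\dot\psi_i=\varepsilon\varphi$.

(b) Suppose that $P_i\equiv0$ and $\sup|r_i|=o(\sqrt\varepsilon)$. Then $\dot\psi_i=\varepsilon\nabla\Theta_i\cdot\mathbf G_i+o(\varepsilon)$, so the input drops out of the phase equation at order $\varepsilon$.
\end{proposition}

\begin{proof}
In case (a), the coupling is tangent to the cycle. The unit stays on the cycle, its output stays constant, and the controller never acts. In case (b), the contribution of the input to $\dot\psi_i$ is
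\[
\nabla\Theta_i\cdot\left[\mathbf f_i(\mathbf x_i,r_i)-\mathbf f_i(\mathbf x_i,0)\right]=\OO\left(|r_i||\mathbf n_i|+r_i^2\right).
\]
This is $o(\varepsilon)$, because $|\mathbf n_i|\le C(\sup|r_i|+\varepsilon)$ by Lemma~\ref{lem:iss}.
\end{proof}

\subsection{Summary and limitations}

Conditions (i) and (ii) are therefore necessary and sufficient for reversing an arbitrary weak coupling by non-invasive feedback whose force, after a transient, is $o(\sqrt\varepsilon)$. The controllers~(\ref{eq:ctrl}) do not communicate, and their clocks need not be aligned. They have no unstable variable, and their force is bounded by construction. The odd-number theorem of Ref.~\cite{ha12} concerns time-invariant feedback and does not apply to them.

There are three limitations. First, the controller is slow, and a separation of time scales is still needed, as in Ref.~\cite{nr}. The exponents above come from crude estimates, and the threshold $\ell_0$ depends on the network. Second, at fixed $\ell$ our error bound retains the term $\ell^3\rho^\ell$ as $\varepsilon\to0$. Third, Theorem~\ref{th:main} concerns the nearly periodic forces produced by the coupling. It does not say that the response to a single kick is multiplied by $\alpha$. The controllers of Theorem~\ref{th:ti} have that property exactly, but they must be tuned.

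\section{\label{sec:lock}Exactly non-invasive stabilization of unstable phase-locked states}

Let $\phi=(\psi_i-\psi_1)_{i\ge2}$ be the phase differences, and let $\mathcal H(\phi)=(h_i-h_1)_{i\ge2}$. Without control, the phase model gives $\dot\phi=\varepsilon\mathcal H(\phi)$. Suppose that $\mathcal H(\phi^*)=0$ and that $J=D\mathcal H(\phi^*)$ is invertible. For small $\varepsilon$, the control-free network then has a periodic orbit $\mathcal X_\varepsilon$ with phase differences $\phi^*+\OO(\varepsilon)$ and period $T_\varepsilon=1+\OO(\varepsilon)$. This is classical~\cite{hi}, and the argument is recalled in Appendix~\ref{app:lock}. The controller knows neither $\phi^*$ nor $T_\varepsilon$.

We observe unit $1$ but do not drive it, and we drive the other units by Eqs.~(\ref{eq:ctrl}). All units share the same rounds and the same delay. In the spirit of self-adapted DFC~\cite{kpp}, the delay is updated after each round by
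\begin{equation}
\tau^+=\tau\left(1-\ell^{-2}D_0^{(1)}\right),
\label{eq:adapt}
\end{equation}
where $D_0^{(1)}$ is computed from $s_1$. Put $\bm\alpha=\operatorname{diag}(\alpha_2,\dots,\alpha_N)$.

\begin{theorem}\label{th:lock}
Let all units satisfy (i), and let units $2,\dots,N$ satisfy (ii). Suppose that all eigenvalues of $\bm\alpha J$ have negative real parts. Let $Q$ be a compact subset of the basin of $\phi^*$ for $\dot\phi=\bm\alpha\mathcal H(\phi)$. For every sufficiently large $\ell$, there are $\varepsilon_0,\delta_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$.

If, at the start of a round, $\phi\in Q$ and $|\mathbf n_i|,|w_i|,|\tau-1|\le\delta_0$, then the state of the network converges to $\mathcal X_\varepsilon$, the delay converges to $T_\varepsilon$, and all forces $r_i(t)$ converge to zero. The convergence is exponential.
\end{theorem}

For two oscillators with $J>0$, one can take $\alpha_2=-1$. Only one unit is driven, and $Q$ may be any compact part of the open interval between the zeros of $\mathcal H$ adjacent to $\phi^*$. For any $N$, the choice $\bm\alpha=-I$ works if all eigenvalues of $J$ have positive real parts. Saddles are covered by the Fisher--Fuller theorem~\cite{ff,ballantine}: if a real matrix $J$ has non-zero leading principal minors, then some real diagonal $\bm\alpha$ makes all eigenvalues of $\bm\alpha J$ negative. Choosing that $\bm\alpha$ does require information about $J$.

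\subsection{\label{ss:map}The map over one round}

Fix a large $\ell$. Near the cycles, we use as coordinates the phases $\theta_i$ and the components of $\mathbf n_i$ in a smooth periodic orthonormal frame of the hyperplane orthogonal to $\mathbf v_i(\theta_i)$. To first order, $\mathbf n_i$ lies in that hyperplane. Collect $\mathbf n_1$, $\tau-1$ and $(\mathbf n_i,w_i)_{i\ge2}$ into a vector $Y$.

A round uses no output recorded before its start, so it defines a finite-dimensional map $(\theta,Y)\mapsto(\theta^+,Y^+)$. Near $Y=0$, $\varepsilon=0$ the clipping is inactive and the map is smooth. At $\varepsilon=0$ it fixes every point with $Y=0$. Therefore, with phases taken modulo $1$,
\begin{equation}
Y^+=\mathsf A(\theta)Y+\varepsilon\mathsf b(\theta)+\OO_2,\qquad\theta^+=\theta+\mathsf B(\theta)Y+\varepsilon\mathsf c(\theta)+\OO_2,
\label{eq:map}
\end{equation}
where $\OO_2$ denotes smooth functions that vanish to second order in $(Y,\varepsilon)$.

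The matrix $\mathsf A$ is block lower triangular in the order in which we listed the components of $Y$. The block for $\mathbf n_1$ has norm at most $C\rho^L$. The entry for $\tau-1$ is $1-\beta_1/\ell$, because a mismatch of the delay gives $D_0^{(1)}=\beta_1\ell(\tau-1)$ to first order. The block for $(\mathbf n_i,w_i)$ contracts the norm $|\mathbf n_i|+|w_i|$, by Eq.~(\ref{eq:contr}) with $\nu=0$. A suitably weighted sum of these norms thus gives $\|\mathsf A(\theta)\|\le q<1$ for all $\theta$.

\subsection{The slow dynamics}

To first order, $Y$ is stationary at $\varepsilon\bar Y$, where $\bar Y=(I-\mathsf A)^{-1}\mathsf b$. The phases then advance by $\varepsilon V$ per round, where $V=\mathsf B\bar Y+\mathsf c$. We claim that
\begin{equation}
V_1=0,\qquad V_i=L\tilde\alpha_i(\theta_i)\,\mathcal H_i(\phi),\qquad|\tilde\alpha_i-\alpha_i|\le C\ell^3\rho^\ell\quad(i\ge2),
\label{eq:V}
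\end{equation}
with smooth $\tilde\alpha_i$ and with $C$ independent of $\ell$.

Write the stationary delay as $1+\varepsilon d$. To first order, unit $i$ is described by Eq.~(\ref{eq:lin}) without its remainder, with $\mathbf b_0$ from Eq.~(\ref{eq:b0}) and $F_i=\varepsilon(h_i+d)$. The periodic term $\bm\zeta$ cancels from every $D_a$ and does not contribute to $\theta_i^+$. In the variables $\mathbf n_i-\bm\zeta(0)$ and $w_i$, the first-order round therefore depends on $\mathbf b_0$ only through $F_i$. It coincides with the round for $\mathbf b_0=F_i\dot{\bm\xi}_i$, for which $\bm\zeta=0$.

For unit $1$, stationarity gives $\mathbf n_1=\bm\zeta(0)$ and hence $D_0^{(1)}=\beta_1\ell F_1$. Stationarity of Eq.~(\ref{eq:adapt}) then forces $F_1=0$. Thus $V_1=0$ and $F_i=\varepsilon\mathcal H_i$.

For $i\ge2$, the stationary solution and its phase advance are linear in $F_i$, with coefficients that depend smoothly on $\theta_i$ alone. This defines $\tilde\alpha_i$. To estimate it, use Lemma~\ref{lem:round} with $\mathbf b=F_i\dot{\bm\xi}_i$ and keep the terms of first order in $F_i$. Stationarity and Eq.~(\ref{eq:contr}) give $m\le C\ell^3|F_i|$. By Eq.~(\ref{eq:bal}), the phase advance is then $\alpha_iLF_i+\OO(\ell^5\rho^\ell|F_i|)$. This proves Eq.~(\ref{eq:V}).

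The error due to finite $\ell$ thus multiplies $\mathcal H$ and does not move its zeros. Appendix~\ref{app:lock} deduces Theorem~\ref{th:lock} from Eqs.~(\ref{eq:map}) and~(\ref{eq:V}).

\section{\label{sec:conc}Conclusions and discussions}

For sufficiently weak coupling between exponentially stable limit cycles, the coupling felt by a unit can be multiplied by any real number, to any desired accuracy, by delayed feedback that uses the period and no other information about the oscillator. It suffices that the output varies along the cycle and that the input has a non-zero phase response, and neither condition can be dropped for weak non-invasive control. The time-invariant controllers~(\ref{eq:ti}) need a further Fourier condition and must be matched to the polarity of the input.

With an adaptive common delay, the same controller stabilizes those phase-locked states that the rescaling makes linearly stable. The limit is an exact orbit of the control-free network, so the force tends to zero without a remainder of higher order in $\varepsilon$.

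All results here are analytical and concern noise-free systems. Lemma~\ref{lem:round} suggests that a few probes and short slots should suffice when $P$ has a strong low harmonic and the cycle attracts quickly. Practical parameter ranges and the effect of measurement noise remain to be studied.

\appendix

\section{\label{app:ti}Phase response and stability under time-invariant feedback}

We prove Theorem~\ref{th:ti}. The coefficients in Eq.~(\ref{eq:ti}) multiply quantities that vanish on the orbit. In the linearization they can therefore be evaluated on the orbit, where they are $1/k$-periodic functions of time. With $\delta s=\nabla g(\bm\xi)\cdot\mathbf y$ and $\Delta=\delta s(t-1)-\delta s(t)$, the linearized system is
\begin{equation}
\dot{\mathbf y}=\mathbf A\mathbf y+\mathbf p\left(\mathbf K_3^T\mathbf w+K_4\Delta\right),\qquad\dot{\mathbf w}=\mathbf K_1\mathbf w+\mathbf K_2\Delta .
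\label{eq:tilin}
\end{equation}

\emph{The factor.} We follow the adjoint calculation of Refs.~\cite{np12,nr}. Let $\mathbf v_w$ be the unique $1$-periodic solution of $\dot{\mathbf v}_w=-\mathbf K_1^T\mathbf v_w-\mathbf K_3P$, and put $B=\mathbf v_w^T\mathbf K_2+PK_4$. Differentiation shows that
\[
\mathcal I=\mathbf v^T\mathbf y+\mathbf v_w^T\mathbf w+\int_{t-1}^tB\,\delta s\,\dd t'
\]
is conserved by Eq.~(\ref{eq:tilin}). Just after a kick, $\mathcal I=\mathbf v^T(t_0)\mathbf y_0$. On the solution $(\dot{\bm\xi},0)$ it equals $1+X$, where
\[
X=\int_0^1B\dot\sigma\,\dd t .
\]
If the orbit is stable, the kicked solution converges to a multiple of $(\dot{\bm\xi},0)$, by Floquet theory for delay equations~\cite{hale}. That multiple is the phase shift. Hence $1+X\ne0$ and $\alpha=1/(1+X)$, which proves (a).

The linear map $P\mapsto B$ commutes with the time shift by $1/k$, and $\dot\sigma$ is invariant under this shift. So $X$ is unchanged if $P$ is replaced by $\bar P(t)=k^{-1}\sum_{j=1}^kP(t+j/k)$. The function $\bar P$ retains exactly the Fourier coefficients with index in $k\mathbb Z$. This proves the first half of (b).

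\emph{Construction.} Let $\bar P\not\equiv0$ and $\alpha<0$. The shifts of $\sigma$ separate the points of $\mathbb R/k^{-1}\mathbb Z$. By the Stone--Weierstrass theorem, there are polynomials $\varphi_1$ and $\varphi_2$ in finitely many delayed outputs such that, on the orbit,
\[
I_1=\int_0^1\varphi_1\dot\sigma\,\dd t\ne0,\qquad I_2=\int_0^1\varphi_2P\,\dd t\ne0 .
\]
Take $K_1=\Lambda>0$, $K_2=\kappa\varphi_1$, $K_3=\varphi_2$ and $K_4=0$. As $\Lambda\to0$, we have $v_w=-I_2/\Lambda+\OO(1)$, and so $X=-\kappa[I_1I_2+\OO(\Lambda)]/\Lambda$. Since $X$ is proportional to $\kappa$, we can choose $\kappa$ so that $1+X=1/\alpha$ exactly. Then
\[
\kappa I_1I_2=\Lambda(1-1/\alpha)+\OO(\Lambda^2).
\]

\emph{Stability.} A $1$-periodic solution of Eq.~(\ref{eq:tilin}) has $\Delta=0$, hence $w=0$, and is a multiple of $(\dot{\bm\xi},0)$. A Jordan chain would force $\mathcal I$ to vanish on this solution, whereas $1+X\ne0$. So the multiplier $1$ is simple.

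For the other multipliers we use the relation to proportional feedback, as in Ref.~\cite{nr}. A Floquet solution with multiplier $\mu\ne0$ solves
\[
\dot{\mathbf y}=\mathbf A\mathbf y+\mathbf p\varphi_2w,\qquad\dot w=\Lambda w-\Gamma\varphi_1\delta s,\qquad\Gamma=\kappa(1-1/\mu).
\]
Let $\mathbf M(\Gamma,\Lambda)$ be the monodromy matrix of this ordinary differential equation. Let $\Pi(\mu)$ be the monic polynomial whose roots are the non-trivial multipliers of the free oscillator. Then
\begin{equation}
0=\det(\mu I-\mathbf M)=(\mu-1)(\mu-e^\Lambda)\Pi(\mu)+\Gamma\mathcal R(\mu,\Gamma,\Lambda),
\label{eq:char}
\end{equation}
where $\mathcal R$ is analytic.

To find $\mathcal R(1,0,0)$, use the basis formed by $\dot{\bm\xi}(0)$, a basis of the hyperplane orthogonal to $\mathbf v(0)$, and the $w$ axis. The first column and the last row of $I-\mathbf M(0,0)$ vanish. Its first row is $(0,\dots,0,-I_2)$, and its middle block has determinant $\Pi(1)\ne0$. The lower left entry of $I-\mathbf M(\Gamma,0)$ is $\Gamma I_1+\OO(\Gamma^2)$. Hence $\mathcal R(1,0,0)=\Pi(1)I_1I_2$.

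Suppose that $|\mu|\ge1$ and $\mu\ne1$. Then $|\Gamma|\le2|\kappa|=\OO(\Lambda)$, so $\mu$ is close to an eigenvalue of $\mathbf M(0,0)$, which must be $1$. Divide Eq.~(\ref{eq:char}) by $\mu-1$. By the implicit function theorem, the resulting equation has exactly one root near $1$, namely
\[
\mu=1+\Lambda-\kappa I_1I_2+\OO(\Lambda^2)=1+\Lambda/\alpha+\OO(\Lambda^2).
\]
For small $\Lambda$, this root lies inside the unit circle, a contradiction. \qed

For the controller~(\ref{eq:nr}), fix $\lambda_{\rm n}$ and put $\Lambda=\lambda_{\rm l}+\lambda_{\rm n}\bar\sigma$ and $\varphi_2=1/\varphi_1=\exp[\lambda_{\rm n}\int_0^t(\sigma-\bar\sigma)\,\dd t']$. The substitution $w\to\varphi_2w$ brings its linearization to the form just treated. The integrals $I_1$ and $I_2$ are then those of Ref.~\cite{nr}, taken at $\Lambda=0$.

\section{\label{app:lock}Convergence to the exact phase-locked orbit}

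We complete the proof of Theorem~\ref{th:lock}.

\emph{The orbit.} Over the time $1+\varepsilon d$, the control-free network acts by
\[
\theta_i^+=\theta_i+\varepsilon\left[h_i(\theta)+d+\OO(\varepsilon+|\mathbf n|)\right],\qquad\mathbf n^+=\mathsf M(\theta)\mathbf n+\OO(\varepsilon+|\mathbf n|^2).
\]
The square brackets are smooth, and $\mathsf M$ has spectral radius less than $1$. Require that the brackets vanish and that $\mathbf n^+=\mathbf n$. At $\varepsilon=0$, these equations have the solution $\mathbf n=0$, $\phi=\phi^*$, $d=-h_1$ for every $\theta_1$. Their Jacobian in $(\mathbf n,\phi,d)$ is invertible, because $I-\mathsf M$ and $J$ are. The implicit function theorem gives a locally unique solution, smooth in $(\theta_1,\varepsilon)$. By uniqueness, its points for fixed $\varepsilon$ form one periodic orbit $\mathcal X_\varepsilon$.

On $\mathcal X_\varepsilon$, with $\tau=T_\varepsilon$ and $w_i=0$, all delayed differences and all forces vanish. We thus obtain a circle of exact fixed points of the map~(\ref{eq:map}).

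\emph{Choice of $\ell$.} There are an inner product $\langle\cdot,\cdot\rangle_*$ and constants $c,R>0$ such that
\[
\langle u,\bm\alpha\mathcal H(\phi^*+u)\rangle_*\le-2c|u|_*^2\qquad\text{for }|u|_*\le R .
\]
Let $Q'$ be a compact neighborhood of $Q$ in the basin. The flow of $\bm\alpha\mathcal H$ takes $Q'$ into the ball of radius $R/2$ about $\phi^*$ in a finite time. Put $\tilde{\bm\alpha}=\operatorname{diag}(\tilde\alpha_i)$. By Eq.~(\ref{eq:V}), for large $\ell$ and every $\theta_1$, the field $\tilde{\bm\alpha}\mathcal H$ satisfies the same inequality with $c$ in place of $2c$, and its flow takes $Q'$ into the ball of radius $R$. It therefore takes $Q'$ into any given neighborhood of $\phi^*$ in a bounded time. We fix such an $\ell$, and constants may now depend on it.

\emph{Approach to the circle.} Introduce the coordinates
\[
U=Y-\varepsilon\bar Y(\theta),\qquad\vartheta=\theta+\mathsf B(\theta)\left[I-\mathsf A(\theta)\right]^{-1}U,
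\]
and let $\phi$ now denote the differences $\vartheta_i-\vartheta_1$. The map~(\ref{eq:map}) becomes
\begin{equation}
U^+=\mathsf A(\vartheta)U+\OO_2,\qquad\vartheta^+=\vartheta+\varepsilon V(\vartheta)+\OO_2,
\label{eq:nf}
\end{equation}
where $\OO_2$ is of second order in $(U,\varepsilon)$. In particular, $\|U^+\|\le q\|U\|+C(\|U\|^2+\varepsilon^2)$. For small $\delta_0$ and $\varepsilon$, the vector $U$ decays geometrically and enters a forward invariant region $\|U\|\le C_1\varepsilon^2$ after $\OO(\ln(1/\varepsilon))$ rounds. At that moment, $\vartheta$ differs from the initial $\theta$ by $\OO(\delta_0+\varepsilon\ln(1/\varepsilon))$, so $\phi\in Q'$.

From then on, $\vartheta^+=\vartheta+\varepsilon V(\vartheta)+\OO(\varepsilon^2)$. This is Euler's scheme for the field $V$, and it follows the flow of $V$ with error $\OO(\varepsilon)$ for $\OO(1/\varepsilon)$ rounds. For small $\varepsilon$, the point $\phi$ therefore reaches any prescribed neighborhood of $\phi^*$.

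\emph{Contraction.} The circle of fixed points lies in the region $\|U\|\le C_1\varepsilon^2$. It is a graph $\phi=\phi_\varepsilon(\vartheta_1)$, $U=U_\varepsilon(\vartheta_1)$, with uniformly bounded slope and with $\phi_\varepsilon=\phi^*+\OO(\varepsilon)$. In this region, the terms $\mathsf AU$ and $\OO_2$ have $\vartheta$-derivatives of size $\OO(\varepsilon^2)$, and the terms $\OO_2$ have $U$-derivatives of size $\OO(\varepsilon)$.

At $\phi^*$, the $\phi$-Jacobian of $\tilde{\bm\alpha}\mathcal H$ is $\tilde{\bm\alpha}J$, and $\langle u,\tilde{\bm\alpha}Ju\rangle_*\le-c|u|_*^2$. On a ball about $\phi^*$ that does not depend on $\varepsilon$ or $\vartheta_1$, the map $\phi\mapsto\phi+\varepsilon L\tilde{\bm\alpha}\mathcal H$ thus has Lipschitz constant at most $1-c'\varepsilon$, with $c'>0$.

Put $e_1=|\phi-\phi_\varepsilon(\vartheta_1)|_*$ and $e_2=\|U-U_\varepsilon(\vartheta_1)\|$. Compare Eq.~(\ref{eq:nf}) at the current point with the same equation at the fixed point that has the same $\vartheta_1$. Since $V_1=0$, we obtain
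\begin{align*}
|\vartheta_1^+-\vartheta_1|&\le C\varepsilon^2e_1+C\varepsilon e_2,\\
|\phi^+-\phi_\varepsilon(\vartheta_1)|_*&\le(1-c'\varepsilon+C\varepsilon^2)e_1+C\varepsilon e_2,\\
\|U^+-U_\varepsilon(\vartheta_1)\|&\le C\varepsilon^2e_1+(q+C\varepsilon)e_2 .
\end{align*}
Replacing $\vartheta_1$ by $\vartheta_1^+$ in the last two lines adds at most a constant multiple of the first. Hence, for small $\varepsilon$,
\[
e_1^++e_2^+\le(1-c'\varepsilon/2)(e_1+e_2).
\]
Once $\phi$ is well inside the ball, it stays there and $e_1+e_2$ decays exponentially. The increments of $\vartheta_1$ decay at the same rate, so the iterates converge exponentially to a point of the circle. Within a round, the solution and the forces depend smoothly on the initial state, and the forces vanish on the circle. This proves Theorem~\ref{th:lock}. \qed

\end{document}
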